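# An Eigenvalue Criterion for Feedback Chaos in Strongly Irreducible Linear Inclusion Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_1,\dots,S_K$ be nonsingular real $d\times d$ matrices. We ask when a state-dependent switching rule, with finitely many semialgebraic regions and finite memory, can make the inclusion $x_n\in\{S_kx_{n-1}\}$ chaotic in the sense of positive entropy. Let $r$ be the least number of eigenvalues of maximal modulus that a product of the $S_k$ can have. For strongly irreducible families, apart from at most $2(d-r)$ values of a common positive scalar factor, such a rule exists if and only if, for some $i>r$, the $i$-th largest eigenvalue modulus is below $1$ for one product and above $1$ for another.

For almost every family, $r=1$ and the rule can be taken memoryless, conic and robust. If the closure of the products contains an open piece of a coset of $\mathrm{SL}_d(\mathbb R)$, the same condition gives chaos on a trapping region with nonempty interior. For planar, projectively free families with algebraic entries that satisfy the condition, we determine the supremum of the entropies of the switching sequences that feedback can generate.

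*Keywords:* linear inclusion, feedback switching, entropy, Li–Yorke chaos, conewise linear map.

*MSC:* 93C30, 37B40, 37D30, 37H15.

## 1. Introduction

A single linear map has simple dynamics, but simple subsystems can behave irregularly once the state decides which of them is active. Chase, Serrano and Ramadge [8] found this in switched flow systems, and Delchamps [10] in quantized feedback. Liu, Teo, Zhang and Chen [16] observed it numerically for two affine vector fields. These works concern particular subsystems and rules. Shorten et al. [20] raised the general question, which we paraphrase.

**Open problem.** Given the linear subsystems, determine whether switching among them can produce chaos.

Dai, Huang, Huang and Xiao [9] studied an open-loop version. They call a switching law *fiber-chaotic* if every nonzero trajectory has $\liminf\|x_n\|=0$ and $\limsup\|x_n\|=\infty$. They prove that such laws are generic when one product contracts all vectors and another expands all vectors. They also show that fiber chaos forces positive, zero and negative Lyapunov exponents to coexist.

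Fiber-chaotic trajectories are unbounded, and their irregularity is supplied by an external signal. In the motivating examples, the loop is closed, the motion is bounded, and the system generates the irregularity itself. This paper treats that closed-loop problem in discrete time. We know of no earlier general criterion for it.

### 1.1. Basic concepts

Let $d,K\ge2$ and $S=(S_1,\dots,S_K)\in\mathrm{GL}_d(\mathbb R)^K$. Consider
$$x_n\in\{S_kx_{n-1}\}_{1\le k\le K},\qquad x_0\in\mathbb R^d. \tag{1.1}$$
For a word $w=(k_1,\dots,k_n)$, put $|w|=n$ and $S(w)=S_{k_n}\cdots S_{k_1}$. These products form a semigroup $\Gamma$. The system is *strongly irreducible* if $\Gamma$ preserves no finite union of nonzero proper subspaces.

Write $\rho_1(g)\ge\dots\ge\rho_d(g)$ for the eigenvalue moduli of a matrix $g$, and set
$$a_i=\inf_w\frac{\log\rho_i(S(w))}{|w|},\qquad b_i=\sup_w\frac{\log\rho_i(S(w))}{|w|},\qquad r=\min_{g\in\Gamma}\#\{j:\rho_j(g)=\rho_1(g)\}.$$
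By the Berger–Wang formula, $e^{b_1}$ is the joint spectral radius and $e^{a_d}$ is the joint spectral co-radius of [9]. An ergodic shift-invariant measure $\mu$ on switching sequences has an entropy $h(\mu)$ and Lyapunov exponents $\lambda_1(\mu)\ge\dots\ge\lambda_d(\mu)$.

A *feedback* consists of a finite memory set $Q$ and a finite partition of $\mathbb R^d\times Q$ into pieces $B\times\{q\}$, with $B$ semialgebraic. Each piece carries a label $(k,q')$, and on it the closed loop is
$$F(x,q)=(S_kx,q').$$
This covers hysteresis, dwell times and quadratic switching surfaces. The feedback is *conic* if each $B$ is a finite union of polyhedral cones, and *memoryless* if $\#Q=1$.

**Definition 1.1.** System (1.1) is *feedback-chaotic* if some closed loop has an invariant Borel probability measure of positive entropy. A *chaotic set* of $F$ is a compact set $\Lambda\subset(\mathbb R^d\setminus\{0\})\times Q$, contained in the union of the interiors of the pieces, with $F(\Lambda)\subset\Lambda$ and $h_{\rm top}(F|_\Lambda)>0$.

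A chaotic set gives feedback chaos by the variational principle. By [4], it also contains an uncountable Li–Yorke scrambled set.

**Definition 1.2.** A *chaotic trapping region* is a set $B\times\{q_0\}$, where $B\not\ni0$ is a closed $d$-dimensional parallelepiped, such that for some $c,\gamma>0$:

- (a) every trajectory starting there returns to $\operatorname{int}B\times\{q_0\}$ within a bounded time;
- (b) along each such trajectory, the product of the first $n$ matrices has norm at least $ce^{\gamma n}$;
- (c) every nonempty open subset of $B$ contains two points whose trajectories are at least $c$ apart at some time;
- (d) these trajectories carry an invariant probability measure of positive entropy.

A property of a feedback is *robust* if the same feedback has it for all tuples near $S$.

### 1.2. Main statements

**Theorem 1.3.** *Let $S_1,\dots,S_K$ be nonsingular.*

1. *If System (1.1) is feedback-chaotic, then $a_i\le0\le b_i$ for some $i>r$.*
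2. *If it is strongly irreducible and $a_i<0<b_i$ for some $i>r$, then some conic feedback has a chaotic set.*

Replacing $S$ by $tS$ adds $\log t$ to every $a_i$ and $b_i$. So for strongly irreducible $S$, the theorem settles the problem for $tS$ for all but at most $2(d-r)$ gains $t>0$.

**Theorem 1.4.** *Suppose that the entries of $S$ are algebraically independent over $\mathbb Q$, and that $a_ib_i\ne0$ for all $i\ge2$. These conditions hold for Lebesgue-almost every $S$. The following are equivalent.*

1. *System (1.1) is feedback-chaotic.*
2. *Some memoryless conic feedback robustly has a chaotic set.*
3. *There are words $v,w$ and an index $i\ge2$ with $\rho_i(S(v))<1<\rho_i(S(w))$.*

The full-measure assertion follows by scaling and Fubini's theorem. For the same reason, almost every tuple has no product with an eigenvalue on the unit circle. Condition (3) then says that **two products have different numbers of unstable eigenvalues, and the larger number is at least two**.

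A chaotic set may have zero volume. For rich enough semigroups, the same condition gives chaos on an open set of initial states.

**Theorem 1.5.** *Suppose that the closure of $\Gamma$ in $\mathrm{GL}_d(\mathbb R)$ contains a set $gU$, where $U$ is a neighbourhood of $1$ in $\mathrm{SL}_d(\mathbb R)$. If $a_i<0<b_i$ for some $i\ge2$, then some feedback has a robust chaotic trapping region.*

Section 5 gives applications to sampled continuous-time systems and to the planar systems with an irrational rotation considered in [9].

Finally, let $H(S)$ be the supremum, over all feedbacks and all their invariant probability measures, of the entropy of the resulting switching sequence.

**Theorem 1.6.** *Let $d=2$ and $a_2<0<b_2$. Suppose that the $S_k$ have algebraic entries and freely generate a free subgroup of $\mathrm{PGL}_2(\mathbb R)$. Then*
$$H(S)=\sup\big\{\min\{h(\mu),\lambda_1(\mu)\}:\ \mu\text{ ergodic},\ \lambda_2(\mu)=0\big\}.$$

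**Remark 1.7.** The hypothesis of [9, Theorem 1.2] gives $a_d<0<b_d$. It therefore implies feedback chaos for strongly irreducible systems with $r<d$. In general, neither kind of chaos implies the other. The pair $\{2I,\frac12I\}$ is fiber-chaotic but has $r=d$, and Example 5.4 shows that the converse fails too.

**Remark 1.8.** Gardini et al. [11] observe that piecewise linear homogeneous maps have no hyperbolic cycles other than the origin. They conclude that there is no chaos, using a definition based on dense periodic points. For almost every tuple, the chaotic sets of Theorem 1.4 indeed contain no periodic point. They nevertheless have positive entropy, and they persist under perturbation.

### 1.3. Outline

Section 2 proves the necessary condition, and Section 3 the sufficient one. Section 4 removes the memory by a Galois-theoretic argument. Sections 5 and 6 prove Theorems 1.5 and 1.6. Section 7 records what remains open.

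## 2. An entropy inequality and the necessary condition

We need Ruelle's inequality [19] for discontinuous maps. Bounds for the topological entropy of piecewise affine maps contain an extra term that comes from the discontinuities [15]. For invariant measures no such term is needed, even if they charge the switching surfaces.

**Lemma 2.1.** *Let $\nu$ be an ergodic invariant probability measure of a closed loop $F$, and let $\mu$ be the law of its switching sequence. Then*
$$h(\mu)\le h_\nu(F)\le\sum_j\max\{\lambda_j(\mu),0\}.$$

*Proof.* The first inequality holds because $\mu$ is a factor of $\nu$.

Let $m$ be the least dimension of an algebraic set $Y\subset\mathbb R^d$ with $\nu(Y\times Q)>0$. Let $\mathcal Y$ be the family of irreducible such sets of dimension $m$. Distinct members meet in a null set, so $\mathcal Y$ is countable. If $Y\in\mathcal Y$, and $Y\times Q$ meets a piece that uses $S_k$ in positive measure, then $S_kY\in\mathcal Y$ by invariance. By ergodicity, almost every $\xi=(x,q)$ has $x$ in exactly one member $Y(\xi)$. Moreover $Y(F\xi)=S_kY(\xi)$, where $S_k$ is the matrix used at $\xi$.

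Let $\mathcal P$ be a finite semialgebraic partition that refines the pieces. Fix $n$ and $\varepsilon>0$, and put $\mathcal P^n=\bigvee_{j<n}F^{-j}\mathcal P$. The relative boundary of a semialgebraic subset of $Y\in\mathcal Y$ has dimension less than $m$, so it is null. Hence there are $\delta>0$ and a set $E$ with $\nu(E)>1-\varepsilon$ that have the following property. If $\xi=(x,q)\in E$, $x'\in Y(\xi)$ and $\|x-x'\|\le\delta\sqrt d$, then $(x',q)$ and $\xi$ lie in the same atom of $\mathcal P^n$.

Partition $\mathbb R^d$ into cubes of side $\delta$. At time $jn$, let $C_j$ be the current cube and $I_j$ the current atom of $\mathcal P^n$. Condition on the countable-valued variable $D=(Y(\xi),q,C_0)$, and reveal the trajectory successively.

- The earlier data determine the member of $\mathcal Y$ and the memory state at time $jn$.
- Revealing whether $F^{jn}\xi\in E$ costs entropy at most $\log2$.
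- If $F^{jn}\xi\in E$, then $C_j$ and the earlier data determine $I_j$. So revealing $I_j$ costs at most $\varepsilon n\log\#\mathcal P$.
- Given $C_j$ and $I_j$, the cube $C_{j+1}$ has at most $c_d\prod_p\max\{1,s_p\}$ possible values. Here the $s_p$ are the singular values of the $n$-step product.

Writing $A_n(\xi)$ for that product, we obtain
$$\frac1N H_\nu(\mathcal P^{Nn}\mid D)\le\log(2c_d)+\varepsilon n\log\#\mathcal P+\int\sum_p\log^+s_p(A_n)\,d\nu .$$
On each atom of $D$, the conditional measure is bounded by a multiple of $\nu$. The Shannon–McMillan–Breiman theorem and Fatou's lemma therefore show that the lower limit of the left side is at least $nh_\nu(F,\mathcal P)$.

Divide by $n$, let $\varepsilon\to0$, and then let $n\to\infty$. This bounds $h_\nu(F,\mathcal P)$ by the sum of the positive exponents. Semialgebraic sets generate the Borel $\sigma$-algebra, so the lemma follows. ∎

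**Proof of Theorem 1.3(1).** By ergodic decomposition, take an ergodic $\nu$ of positive entropy. Then $x\ne0$ almost surely, and Lemma 2.1 gives $\lambda_1(\mu)>0$.

By Oseledets' theorem, $\frac1n\log\|x_n\|$ converges to one of the exponents. By Poincaré recurrence, the limit is $0$. Thus
$$\lambda_1(\mu)>0=\lambda_i(\mu)\quad\text{for some }i. \tag{2.1}$$
Kalinin's periodic approximation theorem [14, Theorem 1.4] says that $(\lambda_j(\mu))_j$ is a limit of vectors $(|w|^{-1}\log\rho_j(S(w)))_j$. Hence $a_i\le0\le b_i$. It also gives $\lambda_1(\mu)=\dots=\lambda_r(\mu)$, so $i>r$. ∎

## 3. Construction of chaotic sets

By (2.1), a chaotic trajectory must travel in a neutral direction that is not the dominant one. We construct such a direction so that it reveals which word should be applied next. We then keep the norm bounded by alternating expansion and contraction, an idea related to the flip-flop method of [5].

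### 3.1. Algebraic preliminaries

In this subsection, $\Gamma$ may be any strongly irreducible subsemigroup of $\mathrm{GL}_d(\mathbb R)$. Let $G$ be the Zariski identity component of its Zariski closure. Then $G$ is reductive and acts irreducibly. The semigroup $\Gamma_0=\Gamma\cap G$ is Zariski dense in $G$ and contains a power of each element of $\Gamma$.

Let $A$ be the identity component of a maximal split torus of $G$. Its centralizer is $Z=M\times A$, with $M$ compact. Let $N^\pm$ be the unipotent groups of the positive and negative roots. When $G=\mathrm{GL}_d(\mathbb R)$, the group $Z$ is diagonal, and $N^\pm$ are upper and lower unitriangular.

For $z\in Z$, let $\log z$ be the logarithm of its $A$-component. Call $z$ *$T$-regular* if every positive root is at least $T$ on $\log z$. We use three standard facts; see [3] for the first two.

**(F1)** The set $\Omega=N^-ZN^+$ is Zariski open, and the factors in $g=l(g)\zeta(g)u(g)$ are regular functions on it. The space $\mathbb R^d$ is a direct sum of $Z$-invariant weight spaces $V_\omega$. In a suitable Euclidean norm, $M$ acts isometrically, and $a\in A$ acts on $V_\omega$ by $e^{\omega(\log a)}$. For $u\in N^+$ and $e\in V_\omega$, the vector $ue-e$ has components only in higher weights. The vectors fixed by $N^+$ form the highest weight space.

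**(F2)** Each $g\in G$ has a Jordan projection $\operatorname{Jor}(g)$ in the closed positive chamber. Its eigenvalue moduli are $e^{\omega(\operatorname{Jor}g)}$, with multiplicities $\dim V_\omega$. If $\operatorname{Jor}(g)$ lies in the open chamber, $g$ is called *loxodromic*. It is then conjugate in $G$ to some $z\in Z$ with $\log z=\operatorname{Jor}(g)$.

**(F3)** ([1, 2]; see also [7].) The semigroup $\Gamma_0$ contains loxodromic elements. Every $\operatorname{Jor}(g)$ with $g\in\Gamma_0$ is a limit of positive multiples of their Jordan projections.

Fix a loxodromic $a\in\Gamma_0$. Choose $A$ and the chamber so that $a\in Z$ and $\log a=\operatorname{Jor}(a)$. The next three lemmas are a form of Benoist's Schottky construction [2].

**Lemma 3.1.** *Let $g,g'$ range over a compact subset of $\Omega$, and let $z$ be $T$-regular. For large $T$ we have $gzg'\in\Omega$. Uniformly as $T\to\infty$,*
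$$l(gzg')\to l(g),\qquad u(gzg')\to u(g'),\qquad \zeta(gzg')=\zeta(g)\,z\,\epsilon\,\zeta(g')\ \text{ with }\epsilon\to1 .$$

*Proof.* Since $z^{-1}u(g)z\to1$, we can factor $(z^{-1}u(g)z)\,l(g')=l\epsilon u$, with $l$ bounded and $\epsilon,u\to1$. Then $u(g)\,z\,l(g')=(zlz^{-1})\,z\epsilon\,u$, and $zlz^{-1}\to1$. ∎

**Lemma 3.2.** *Let $C\subset N^+$ be compact, and let $O$ be a neighbourhood of $1$ in $G$. There are $T$ and a neighbourhood $O'$ of $1$ in $N^-$ with the following property. Suppose that $(h_j)_{j\in\mathbb Z}$ takes values in a finite subset of $\Omega$, with $l(h_j)\in O'$, $u(h_j)\in C$ and $\zeta(h_j)$ $T$-regular. Then*
$$h_jg_j=g_{j+1}z_j\qquad\text{for some }g_j\in u(h_j)^{-1}O,\quad z_j\in\zeta(h_j)(O\cap Z).$$
*The $g_j$ and $z_j$ depend continuously and shift-equivariantly on the sequence, and $z_j$ depends only on $(h_m)_{m\le j}$.*

*Proof.* Write $h_j=l_j\zeta_ju_j$. On a small closed ball about $1$ in $N^-$, the maps
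$$y\mapsto l_j\,\zeta_j\,l(u_jy)\,\zeta_j^{-1}$$
are uniformly contracting self-maps, provided $O'$ is small and $T$ is large. So they have a unique two-sided orbit $(y_j)$ in that ball, and $y_j$ depends only on $(h_m)_{m<j}$. With $z_j=\zeta_j\zeta(u_jy_j)$ and $\tilde u_j=u(u_jy_j)$, we have $h_jy_j=y_{j+1}z_j\tilde u_j$.

Likewise, the backward recursion $v_j=(z_j^{-1}v_{j+1}z_j)\tilde u_j$ is contracting on a fixed large ball in $N^+$. Its solution has $v_j$ close to $u_j$. Put $g_j=y_jv_j^{-1}$. ∎

In particular, for a periodic sequence, the product over one period is conjugate to the corresponding product of the $z_j$.

**Lemma 3.3.** *Suppose that the weight $\omega$ takes both signs on $\operatorname{Jor}(\Gamma_0)$. Let $c\in\Gamma_0\cap\Omega$, $s\in\{\pm1\}$ and $T>0$. Then there is $h\in\Gamma_0c\cap\Omega$ such that:*

- *$l(h)$ and the $M$-component of $\zeta(h)$ are as close to $1$ as desired;*
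- *$u(h)$ is as close to $u(c)$ as desired;*
- *$\zeta(h)$ is $T$-regular, and $s\,\omega(\log\zeta(h))\ge T$.*

*Proof.* By (F3), there is a loxodromic $v=pzp^{-1}\in\Gamma_0$ with $s\,\omega(\log z)>0$. By Zariski density, choose $f,f'\in\Gamma_0$ with $fp\in\Omega$ and $p^{-1}f'\in\Omega$.

As $n\to\infty$, we have $l(a^nfp)\to1$, and Lemma 3.1 gives $u(p^{-1}f'a^nc)\to u(c)$. Fix a large $n$, take $m$ much larger, and put
$$b=a^nf\,v^m f'a^nc=(a^nfp)\,z^m\,(p^{-1}f'a^nc).$$
By Lemma 3.1, $b$ has all the required properties, except possibly the one concerning $M$.

By Lemma 3.2, $b=g_0z_0g_0^{-1}$ with $g_0$ close to $u(c)^{-1}$. Thus $l(g_0)$ and $\zeta(g_0^{\pm1})$ are close to $1$, and $u(g_0^{-1})$ is close to $u(c)$. Since $M$ is compact, there are arbitrarily large $N$ for which the $M$-component of $z_0^N$ is close to $1$. By Lemma 3.1, $h=b^N$ works. ∎

### 3.2. Proof of Theorem 1.3(2)

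*Step 1: a weight other than the highest changes sign.* After taking powers, there are $g_-,g_+\in\Gamma_0$ with $\rho_i(g_-)<1<\rho_i(g_+)$. The weights that are positive on $\operatorname{Jor}(g_+)$ have total multiplicity at least $i$. By (F2), the highest weight has multiplicity at most $r<i$. So some of these weights are not the highest.

If all the latter were nonnegative on $\operatorname{Jor}(g_-)$, the highest weight would be too, and we would have $\rho_i(g_-)\ge1$. Hence some weight $\omega$, not the highest, takes both signs. Put $E=V_\omega$ and $m=\dim E$.

*Step 2: codebooks.* A *codebook* is a list of $4m$ elements of $\Gamma_0\cap\Omega$. It is *good* at $e\in E$ if the vectors $u(c)^{-1}e$, for $c$ in the list, are distinct. The vectors at which it is not good form a finite union of subspaces.

No nonzero $e\in E$ is fixed by $N^+$. So for any $y$, the equation $u(c)^{-1}e=y$ defines a proper Zariski closed subset of $\Omega$. Choosing entries one at a time, we can find a codebook that is good at any prescribed finite set of nonzero vectors.

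Now choose codebooks successively. Make each new one good at one vector from each nonzero subspace in the finite union where all the earlier ones fail. The dimension of this common bad set drops at each step. We obtain codebooks $\mathcal C_1,\dots,\mathcal C_m$ such that at every $e\ne0$ at least one is good. Put
$$\delta_k(e)=\min_{c\ne c'\in\mathcal C_k}\frac{\|u(c)^{-1}e-u(c')^{-1}e\|}{\|e\|}.$$
By compactness, $\max_k\delta_k\ge2\delta$ on $E\setminus\{0\}$ for some $\delta>0$.

We regard entries of different codebooks as different symbols. For $c\in\mathcal C_k$, let
$$Y_c=\{u(c)^{-1}e:\ e\in E\setminus\{0\},\ \delta_k(e)\ge\delta\}.$$
The $E$-component of $u(c)^{-1}e$ is $e$. So the cones $Y_c$ with $c\in\mathcal C_k$ are disjoint, and they are closed in $\mathbb R^d\setminus\{0\}$. Choose a conic partition $\{P_c\}_{c\in\mathcal C_k}$ of $\mathbb R^d$ with $Y_c\subset\operatorname{int}P_c$.

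*Step 3: the feedback.* Label the $4m$ entries of each codebook by the triples
$$(\text{sign},\ \text{next codebook},\ \text{bit})\in\{\pm1\}\times\{1,\dots,m\}\times\{0,1\}.$$
For each entry $c$, take $h_c$ from Lemma 3.3 with the sign of $c$. With good enough approximations, Lemma 3.2 applies to every sequence $(h_{c_j})$ and gives the following.

- (i) If $c_j\in\mathcal C_k$ and $\delta_k(e)\ge\delta$, then $g_je\in\operatorname{int}P_{c_j}$.
- (ii) We have $|\delta_k(z_je)-\delta_k(e)|\le\delta$ for all $k$ and all $e\ne0$.
- (iii) On $E$, the element $z_j$ multiplies norms by a factor in $[2,R]$ or in $[1/R,1/2]$, according to the sign of $c_j$. Here $R$ is a constant.

The feedback has one *reading state* for each codebook. In reading state $k$, it finds the entry $c\in\mathcal C_k$ with $x\in P_c$. It then applies a word whose product is $h_c$, and passes to the reading state named by $c$. This needs only finite memory.

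*Step 4: the chaotic set.* Consider the pairs $((c_j)_{j\in\mathbb Z},e_0)$ with $e_0\in E$. Put $e_{j+1}=z_je_j$, and let $k_j$ be the codebook of $c_j$. Require, for all $j\ge0$, that
$$c_j\text{ names }k_{j+1},\qquad \delta_{k_j}(e_j)\ge\delta,\qquad 1/R\le\|e_j\|\le R .$$
These pairs form a compact, forward invariant set.

Every sequence of bits occurs. Start with an arbitrary past, a unit vector $e_0$, and $k_0$ with $\delta_{k_0}(e_0)\ge\delta$. At stage $j$, choose the entry of $\mathcal C_{k_j}$ that has the prescribed bit, has sign $-1$ exactly when $\|e_j\|\ge1$, and names a codebook $k$ with $\delta_k(e_j)\ge2\delta$. Since $z_j$ does not depend on later choices, this defines $e_{j+1}$. Properties (ii) and (iii) continue the induction.

The vectors $x_j=g_je_j$ satisfy $x_{j+1}=h_{c_j}x_j$. By (i), they are the states of a closed-loop trajectory at its reading times. These trajectories, with their intermediate steps, form a compact forward invariant set $\Lambda$ inside the interiors of the pieces.

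On $\Lambda$, the return map to the reading states has bounded return time and factors onto the full shift on two symbols. Hence $h_{\rm top}(F|_\Lambda)>0$. ∎

## 4. Memoryless feedback

Without memory, the state must determine the next letter even in the middle of a long word. We first obtain this for a model tuple $S'$, and then transport it to $S$ by a field isomorphism. The use of elements with large Galois groups is in the spirit of [18].

In this section the entries of $S$ are algebraically independent, and $\Bbbk$ is the field they generate. Then $G=\mathrm{GL}_d(\mathbb R)$. Indeed, $S_1$ and $S_2$ have multiplicatively independent eigenvalues, so each generates a Zariski dense subgroup of a maximal torus. The complexified Lie algebra of $G$ is therefore spanned by the torus algebra of $S_1$ and some of its root spaces. It contains the matrix $S_2$, which has no zero entry in an eigenbasis of $S_1$. So all root spaces occur.

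**Lemma 4.1.** *If $a_i<0<b_i$, there are words $\alpha,\beta$ with loxodromic products such that:*

- *$\rho_i(S(\alpha))<1<\rho_i(S(\beta))$;*
- *the product of their characteristic polynomials has Galois group $\mathfrak S_d\times\mathfrak S_d$ over $\Bbbk$.*

*Proof.* By (F3), there are loxodromic products with the required inequalities. We can also prescribe the parity of the number of occurrences of each letter. Indeed, the squares of products are Zariski dense, so each parity class is Zariski dense. Given a loxodromic product $a$, choose $f$ in the desired class and in the set $\Omega$ associated with $a$. By Lemma 3.2, for large $n$ the product $a^{2n}f$ is loxodromic, with $\log\rho_i(a^{2n}f)=2n\log\rho_i(a)+O(1)$.

Choose $\alpha$ with an even number of letters $1$ and an odd number of letters $2$. Choose $\beta$ with an odd number of letters $1$.

Each characteristic polynomial has Galois group $\mathfrak S_d$. This is seen by specializing all the $S_k$ to one generic matrix.

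Suppose the two splitting fields meet in more than $\Bbbk$. Every proper normal subgroup of $\mathfrak S_d$ consists of even permutations, so the two fields then share their unique quadratic subfield. The product of the two discriminants is therefore the square of a polynomial with rational coefficients. In particular, it is nonnegative on all real tuples.

Now specialize to $S_k=O_k\oplus\operatorname{diag}(2,\dots,d-1)$, omitting the second block if $d=2$. Here $O_1$ is a planar reflection, $O_2$ is an irrational rotation, and the other $O_k$ are the identity. Then $S(\alpha)$ has simple eigenvalues with exactly one nonreal pair, while $S(\beta)$ has simple real eigenvalues. Their discriminants have opposite signs, a contradiction. ∎

Let $X_0$ be the compact set of all shifts of the two-sided sequences
$$\alpha^\infty\alpha^\infty,\qquad \beta^\infty\beta^\infty,\qquad \alpha^\infty\beta^\infty,\qquad \beta^\infty\alpha^\infty .$$
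Order eigenlines by decreasing modulus of the eigenvalue. For $\sigma\in X_0$, define two flags.

- $F_m^+(\sigma)$ is the sum of eigenlines $1,\dots,m$ of the periodic word in the remote past, transported along $\sigma$ to time $0$.
- $F_m^-(\sigma)$ is the sum of eigenlines $m,\dots,d$ of the periodic word in the remote future, transported back to time $0$.

Put $E_m=F_m^+\cap F_m^-$.

**Lemma 4.2.** *On $X_0$ we have $F_m^+\cap F_{m+1}^-=\{0\}$ for all $m<d$. If $i\ge2$ and $\sigma,\tau\in X_0$ have different next letters $\sigma_1\ne\tau_1$, then $E_i(\sigma)\ne E_i(\tau)$.*

*Proof.* Let $e_1,\dots,e_d$ be the standard basis. Since $i\ge2$, there are upper unitriangular $u_1,\dots,u_K$ such that the lines $\mathbb Ru_k^{-1}e_i$ are distinct. Take a $T$-regular diagonal $z$ with $T$ large. Choose a tuple $S'$ very close to $(zu_1,\dots,zu_K)$ with algebraically independent entries.

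Apply Lemma 3.2 to $h_j=S'_{\sigma_j}$. It gives continuous invariant lines $\mathbb Rg_1e_m$, which are the ordered eigenlines on periodic sequences. By continuity, on a connecting sequence the $m$-th line has the $m$-th growth rate in both time directions. Hence, for $S'$,
$$F_m^+=g_1\langle e_1,\dots,e_m\rangle,\qquad F_m^-=g_1\langle e_m,\dots,e_d\rangle .$$
Since $g_1$ is close to $u_{\sigma_1}^{-1}$, both assertions hold for $S'$.

The field isomorphism that sends the entries of $S$ to those of $S'$ extends to the splitting fields of the two characteristic polynomials. By Lemma 4.1, we can choose the extension to preserve the order of the eigenvalues for $\alpha$ and for $\beta$ simultaneously. It then sends the equations of each $F_m^\pm(\sigma)$ for $S$ to those for $S'$. Dimensions of intersections are preserved, so both assertions hold for $S$. ∎

**Proof of Theorem 1.4.** The implication (2)⇒(1) is clear, and (1)⇒(3) follows from Theorem 1.3(1). Assume (3), and take $\alpha,\beta,X_0$ as above.

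By Lemma 4.2, the $E_m$ form an invariant splitting into lines. Each $E_m$ lies in $F_m^-$ but not in $F_{m+1}^-$, so it converges in forward time to the $m$-th eigenline of the periodic word. The same holds in backward time. The splitting is therefore continuous. All invariant measures on $X_0$ live on the two periodic orbits, where the exponents are strictly ordered. Hence the splitting is dominated.

Dominated splittings persist [6, Appendix B]. So ours extends to the maximal invariant set $X$ of a small closed neighbourhood of $X_0$, for all tuples near $S$, and it varies continuously.

By Lemma 4.2, the $K$ compact sets $\{E_i(\sigma):\sigma\in X_0,\ \sigma_1=k\}$ are disjoint. Choose a conic partition $P_1,\dots,P_K$ that contains them in its interiors, and define
$$F(x)=S_kx\quad\text{for }x\in P_k .$$
After shrinking the neighbourhoods, every nonzero $x\in E_i(\sigma)$ with $\sigma\in X$ follows the itinerary $\sigma$ under $F$, and stays in the interiors of the pieces. This also holds for nearby tuples.

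It remains to control the norm. Measure $x\in E_i$ by its distance from $E_1\oplus\dots\oplus E_{i-1}$, which is uniformly comparable to $\|x\|$. The sums $E_1\oplus\dots\oplus E_m$ depend only on the past. So the growth of this length does not depend on letters that have not yet been applied.

For large $n$, all concatenations of $\alpha^n$ and $\beta^n$ lie in $X$. By continuity, $\alpha^n$ then multiplies the length by at most $1/2$, and $\beta^n$ by at least $2$. Fix a large $L$ and repeat the following two moves.

1. Choose freely between $\alpha^n\beta^n$ and $\beta^n\alpha^n$.
2. Append $\alpha^{Ln}$ if the length was at least $1$ before the first move, and $\beta^{Ln}$ otherwise.

The trajectory stays in a fixed compact annulus, and distinct choices give distinct itineraries.

Let $\Lambda$ consist of the vectors $x\in E_i(\sigma)$, with $\sigma\in X$, whose forward orbits stay in that annulus. It is compact and forward invariant, and its number of itineraries grows exponentially. So $\Lambda$ is a chaotic set. ∎

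## 5. Chaotic trapping regions

### 5.1. Proof of Theorem 1.5

We prove a statement about arbitrary semigroups. Theorem 1.5 follows by letting the feedback apply a word with product $h_j$ whenever it reads $x\in B_j$ in state $q_0$.

**Proposition 5.1.** *Let $\Gamma\subset\mathrm{GL}_d(\mathbb R)$ be a semigroup whose closure $\overline\Gamma$ contains a set $gU$ as in Theorem 1.5. Suppose that $\log\rho_i$ takes both signs on $\Gamma$ for some $i\ge2$. Then there are a parallelepiped $B\not\ni0$, a finite polyhedral partition $\{B_j\}$ of $B$, and elements $h_j\in\Gamma$ such that the map $\Phi|_{B_j}=h_j$ sends $B$ into its interior and satisfies (b)–(d) of Definition 1.2. This remains true for all matrices close to the $h_j$.*

*Proof. Step 1: a fixed vector with an unstable direction.* Call $h$ *inner* if $hU'\subset\overline\Gamma$ for some neighbourhood $U'$ of $1$ in $\mathrm{SL}_d(\mathbb R)$. The inner elements form a two-sided ideal of $\overline\Gamma$.

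Apply Section 3.1 to $\overline\Gamma$. Here $G\supset\mathrm{SL}_d(\mathbb R)$, and we take $\omega$ to be the $i$-th coordinate. There is an inner $c\in\Omega$, because $\Omega$ is dense in each level set of the determinant in $G$. Lemmas 3.3 and 3.2 give inner loxodromic elements $h_\pm=g_\pm z_\pm g_\pm^{-1}$, with $\pm\omega(\log z_\pm)>0$ and with $\epsilon=g_+^{-1}g_-$ close to $1$.

Let $D_t$ be a diagonal one-parameter subgroup of $\mathrm{SL}_d(\mathbb R)$ with $i$-th entry $e^t$. There is $t_0>0$ such that, for $|t|\le t_0$ and all $m,n\ge1$, the element
$$h(t)=h_+^n\,(g_-z_-D_tg_-^{-1})^m$$
is inner. It is conjugate to $(z_+^n\epsilon)\big((z_-D_t)^m\epsilon^{-1}\big)$. For small $t_0$ and large $m,n$, Lemma 3.2 shows that it is loxodromic, with
$$\log\rho_i(h(t))=n\,\omega(\log z_+)+m\,\omega(\log z_-)+mt+O(1).$$
Choose $m,n$ large so that the first two terms have bounded sum. Then $\rho_i(h(t))=1$ for some $t$. An even power $h$ of this element is inner and fixes a vector $p\ne0$. Since $i\ge2$, it has a simple dominant eigenvalue greater than $1$.

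*Step 2: the map.* Choose coordinates in which the dominant eigenvector is $(1,\dots,1)$. Let $\mathcal K$ be a narrow closed cone around its line, and put $L=2(d+1)$. After replacing $h$ by a power, every matrix in some neighbourhood $\mathcal U$ of $h$ preserves $\mathcal K$ and expands its vectors by at least $L$.

For $x$ near $p$, some $e\in\mathrm{SL}_d(\mathbb R)$ near $1$ satisfies $ex=p$. Then $he\in\overline\Gamma\cap\mathcal U$ sends $x$ to $p$. Let $B$ be a small cube centred at $p$. By compactness, we can divide $B$ into cubes $B_j$ of side $\delta$ and find $h_j\in\Gamma\cap\mathcal U$ with $h_j\overline{B_j}\subset\operatorname{int}B$. These conditions are open in the $h_j$, and they give (b). The remaining step uses only these conditions.

*Step 3: growth of segments.* We use the standard growth argument for maps with singularities. Let $J_0\subset B$ be a segment with direction in $\mathcal K$. Put
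$$\Theta_n=\sum_J\frac{|J|}{|\Phi^nJ|},$$
where $J$ runs over the nondegenerate subsegments determined by itineraries of length $n$. The grid cuts a segment of length $\ell$ into at most $(d+1)(1+\ell/\delta)$ parts. Hence
$$\Theta_{n+1}\le\tfrac12\big(\Theta_n+|J_0|/\delta\big),$$
and $\Theta_n\le2|J_0|/\delta$ for large $n$. Some $\Phi^nJ$ therefore has length at least $\delta/2$. This proves (c).

The cone $\mathcal K$ is transverse to the grid. So the same bound shows that $\Phi^n_*\mathrm{Leb}_{J_0}$ gives mass $O(\eta)$ to the $\eta$-neighbourhood of the grid, uniformly in $n$. Any limit of the normalized time averages thus gives the grid mass zero, and is $\Phi$-invariant.

Each $J$ has length at most $L^{-n}\operatorname{diam}B$. Misiurewicz's argument [21, proof of Theorem 8.6] now shows that the limit measure has entropy at least $\log L$. This proves (d). For the feedback of Theorem 1.5, (d) follows by Abramov's formula. ∎

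### 5.2. Two applications

Consider a continuous-time system $\dot x=A_{\sigma(t)}x$. Let $a_i^c$ and $b_i^c$ be the infimum and supremum of the $i$-th largest real part of a Floquet exponent, over all periodic piecewise constant signals.

**Corollary 5.2.** *Suppose that the Lie algebra generated by $A_1,\dots,A_K$ contains $\mathfrak{sl}_d(\mathbb R)$.*

- *If $a_i^c<0<b_i^c$ for some $i\ge2$, then for all small $\tau>0$ the sampled system $S_k=e^{\tau A_k}$ admits a feedback with a robust chaotic trapping region.*
- *If $0\notin[a_i^c,b_i^c]$ for all $i\ge2$, then no sampled system is feedback-chaotic.*

*Proof.* The semigroup generated by the $e^{tA_k}$ with $t\ge0$ has nonempty interior in the Lie group that it generates [13]. Apply Proposition 5.1 to it, and round the finitely many durations in the $h_j$ to multiples of $\tau$. The second assertion follows from Theorem 1.3(1). ∎

In the setting of [9, Theorem 1.3], there are no exceptional gains.

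**Corollary 5.3.** *Let $d=2$, let $S_1$ be an irrational rotation, and suppose that some nonzero trajectory tends to $0$. Then System (1.1) is feedback-chaotic if and only if some $S_k$ is not a multiple of an orthogonal matrix and some $S_j$ has $|\det S_j|>1$. In that case, some feedback has a robust chaotic trapping region that is reached from every $(x,q_0)$ with $x\ne0$.*

*Proof.* By (2.1), chaos requires $\lambda_1>0=\lambda_2$ for some measure. So both conditions are necessary.

Conversely, $\overline\Gamma$ contains all rotations. The ratio of the singular values of $S_kRS_k$ varies with the rotation $R$. So the products $R'S_kRS_kR''$ contain a set $gU$.

Some rotation gives $\operatorname{tr}(RS_j)=0$, and then $\rho_2(RS_j)>1$. Some product shortens a vector, and composing it with a rotation gives an eigenvalue of modulus below $1$. Thus $a_2<0<b_2$, and Theorem 1.5 applies.

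The ratios $\|hx\|/\|x\|$ with $h\in\overline\Gamma$ form a semigroup that does not depend on $x$. It contains an interval and numbers on both sides of $1$, so it equals $(0,\infty)$. Hence each $x\ne0$ can be moved into $\operatorname{int}B$ by a word, shortened by more than half by a word, and more than doubled by a word.

By compactness, finitely many words suffice to shorten or lengthen in every direction. Use them outside an annulus that contains $B$ and is too wide for them to jump across. On the rest of the annulus, use finitely many words that lead into $\operatorname{int}B$. ∎

Theorem 1.5 fails without some hypothesis beyond the eigenvalue condition.

**Example 5.4.** Take any pair close to
$$S_1=\begin{pmatrix}100&25\\0&2\end{pmatrix},\qquad S_2=\begin{pmatrix}100&-25\\0&1/2\end{pmatrix}.$$
Then $a_2<0<b_2$, so almost every such pair is feedback-chaotic. However, nonzero vectors with $|x_1|\ge|x_2|$ diverge under every switching law. The inverse matrices map the slope interval $|x_1/x_2|\le1$ into itself, with contraction factors below $1/10$. So the initial states of bounded trajectories form a null set. There is neither a trapping region nor a fiber-chaotic law.

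## 6. The largest entropy of planar systems

We use the following theorem of Hochman and Solomyak [12, Theorem 1.1]. Let $N$ matrices in $\mathrm{SL}_2(\mathbb R)$ have algebraic entries and freely generate a free semigroup. Suppose that the group they generate is unbounded and has no finite orbit on the projective line. Then the stationary measure of the uniform random product has dimension $\min\{1,\log N/(2\chi)\}$, where $\chi$ is its Lyapunov exponent.

**Proof of Theorem 1.6.** The upper bound follows from Lemma 2.1, (2.1) and ergodic decomposition. The system is strongly irreducible, since a nonabelian free group has no finite orbit on the projective line. So Theorem 1.3(2) and (2.1) show that the supremum is taken over a nonempty set.

For the lower bound, fix an ergodic $\mu$ with $h=h(\mu)>0$, $\lambda=\lambda_1(\mu)>0$ and $\lambda_2(\mu)=0$. Fix a small $\varepsilon>0$.

*Step 1: a subsystem that preserves a cone (compare [17]).* For large $n$, at least $e^{n(h-\varepsilon)}$ words $w$ of length $n$ have singular values $e^{n(\lambda\pm\varepsilon)}$ and $e^{\pm n\varepsilon}$. Write $S(w)=ODO'$, with $O,O'$ orthogonal and $D$ diagonal. By irreducibility and compactness, we can choose $f,f'$ from a fixed finite subset of $\Gamma$ so that $fO$ and $O'f'$ lie in a fixed compact subset of the cell $\Omega$ of $\mathrm{GL}_2(\mathbb R)$.

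For a fixed large $m$, Lemma 3.1 gives
$$a^mfS(w)f'a^m=\begin{pmatrix}1&0\\\ell&1\end{pmatrix}\begin{pmatrix}\zeta_1&0\\0&\zeta_2\end{pmatrix}\begin{pmatrix}1&\upsilon\\0&1\end{pmatrix},\qquad |\ell|,|\upsilon|\le\tfrac14, \tag{6.1}$$
with $|\zeta_1|=e^{n(\lambda\pm2\varepsilon)}$ and $|\zeta_2|=e^{\pm2n\varepsilon}$. Keep the most frequent choice of $f$, $f'$ and the sign of the determinant. This leaves a set $W$ of at least $e^{n(h-2\varepsilon)}$ words of equal length $n+O(1)$.

The inverse of (6.1) acts on the slope $t=x_1/x_2$ by
$$\varphi(t)=\frac{\zeta_2}{\zeta_1}\,\frac{t}{1-\ell t}-\upsilon .$$
It maps $[-1,1]$ into itself, with $|\varphi'|=e^{-n(\lambda\pm5\varepsilon)}$. If the image of $x$ under (6.1) has slope $t\in[-1,1]$, then (6.1) multiplies $x_2$ by $\zeta_2/(1-\ell t)$.

*Step 2: separation.* Apply the Hochman–Solomyak theorem to the normalized inverses of the products of two words of $W$. Its hypotheses follow from freeness. The attractor of the maps $\varphi$ thus has dimension at least
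$$\Delta=\min\Big\{1,\frac{h-2\varepsilon}{\lambda+5\varepsilon}\Big\}.$$
Its cylinder intervals of level $N$ have length at most $\eta=2e^{-Nn(\lambda-5\varepsilon)}$. For large $N$, the attractor contains at least $\eta^{-(\Delta-\varepsilon)}$ points that are $3\eta$ apart. So there is a set $W'\subset W^N$ of at least that size whose intervals are disjoint.

*Step 3: control of the norm.* On its interval, each word of $W'$ changes $\log|x_2|$ by at most $3\varepsilon Nn$. Lemma 3.3, with $c=a$, gives fixed products $h_\pm$ of the form (6.1), with $|\zeta_2/\zeta_1|\le\frac14$ and $\pm\log|\zeta_2|\ge2$.

Append $\lceil4\varepsilon Nn\rceil$ copies of $h_+$ to half of the words of $W'$, and as many copies of $h_-$ to the others. The resulting blocks still have disjoint intervals. Their lengths are at most $Nn(1+C\varepsilon)$, where $C$ depends only on $S$. Blocks of the first kind increase $|x_2|$, and those of the second kind decrease it.

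Let the feedback apply a block whenever it reads a slope in a small neighbourhood of that block's interval. Build trajectories backward in time, at each stage choosing any block of the kind that moves $\log|x_2|$ in the direction of $0$. They stay in a fixed compact annulus. By compactness there is an infinite forward trajectory of this type, and we can prepend $j$ blocks to it in at least $\lfloor\#W'/2\rfloor^j$ ways.

The trajectories that stay in this annulus, with slopes in the block intervals at reading times, form a chaotic set. Its switching sequences have topological entropy at least
$$\frac{\log\lfloor\#W'/2\rfloor}{Nn(1+C\varepsilon)} .$$
Invariant measures on these sequences lift to the chaotic set. By the variational principle, this number is at most $H(S)$. Letting $N\to\infty$ gives
$$H(S)\ge\frac{(\lambda-5\varepsilon)(\Delta-\varepsilon)}{1+C\varepsilon}.$$
As $\varepsilon\to0$, the right side tends to $\min\{h,\lambda\}$. ∎

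## 7. Concluding remarks

For strongly irreducible systems away from finitely many gains, feedback chaos is possible exactly when an eigenvalue modulus $\rho_i$ with $i>r$ takes values on both sides of $1$. We have not classified the critical gains, or the systems that are not strongly irreducible. In continuous time, our results concern sampled switching only.

We close with two questions.

**Question 1.** Can the feedback in Theorem 1.3(2) always be taken memoryless, if its pieces need not be cones?

**Question 2.** Let $d=2$, and suppose that some ergodic $\mu$ satisfies $h(\mu)>\lambda_1(\mu)>0=\lambda_2(\mu)$. Does almost every such system admit a feedback with a chaotic trapping region?
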